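\documentclass{elsarticle}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Sharp Population Thresholds for Perfect Decomposition in Statistical Linkage Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Statistical Linkage Learning (SLL) reads the structure of a problem from pairwise statistics of a population. Prusik, Frej and Przewozniczek found a population size that suffices to decompose a concatenation of symmetric unitation functions perfectly. We determine the size that is both necessary and sufficient. For symmetric functions we give an explicit estimate that never exceeds half of theirs, rounded up. As the number of blocks grows, we locate the true size up to an additive constant; the earlier estimate is asymptotically more than four times too large. We then drop symmetry, unitation and disjointness of blocks, and prove a sharp threshold for cyclic concatenations with any overlap.
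\end{abstract}

\begin{keyword}
linkage learning \sep population sizing \sep dependency structure matrix \sep overlapping blocks \sep large deviations
\end{keyword}

\maketitle

\section{Introduction}

\subsection{Background}

Optimizers such as the Linkage Tree Genetic Algorithm \cite{ltga} and the Parameter-less Population Pyramid \cite{p3} exchange groups of genes between solutions. They find these groups by Statistical Linkage Learning (SLL), which records an entropy-based distance for each pair of genes in a dependency structure matrix (DSM). Ideally, every dependent pair is closer than every independent one. This situation is called a perfect decomposition.

Sampling noise destroys this order in small populations, so the number of locally optimized individuals needed to restore it measures how hard a problem is for SLL. An upper bound on this number can certify that a problem is easy. To rank problems by difficulty, we also need a lower bound. The objective of this work is to obtain bounds that match.

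\subsection{Related work}

\subsubsection*{Population sizing for SLL}

A sufficient size for standard deceptive functions was given in \cite{quality}. The closest work, and the best estimate known to us, is due to Prusik, Frej and Przewozniczek \cite{pfp}. They consider $r\geq2$ disjoint blocks of length $k$, evaluated by a symmetric function of unitation. The numbers of dependent and independent pairs are
\[
N_1=r\binom k2,\qquad N_2=\binom r2k^2 .
\]
Let $\tilde q\in(\frac14,\frac12)$ be the larger of the probabilities that a dependent pair reads $00$ or $01$ after hill climbing. Let $H_q(p)$ be the relative entropy of $(p,1-p)$ with respect to $(q,1-q)$. Their main theorem guarantees a perfect decomposition with probability at least $\alpha$ for the size
\begin{equation}\label{eq:old}
s_{min}=\left\lceil\frac1{E_0}\log\frac{N_1+8N_2}{1-\alpha}\right\rceil ,
\end{equation}
where $E_0$ and $\frac14<q<\rho<\tilde q$ are determined by
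\begin{equation}\label{eq:E0}
E_0=H_{2\tilde q}(2\rho)=H_{1/4}(q),\qquad H_{1/2}(2\rho)=2H_{1/2}(2q).
\end{equation}
They name three directions for further work: better precision, non-symmetric functions and overlapping blocks. We address all three. The model of \cite{yu} concerns a different setting, in which the population is shaped by selection.

\subsubsection*{Deviations of empirical dependencies}

Tan et al.\ \cite{tan} use minimal relative entropies to describe the probability that two empirical mutual informations come out in the wrong order, for a fixed number of variables. Our rates $A$ and $B$ are of the same kind. Here the number of pairs grows, as in the study of the largest sample correlation \cite{cai}. Splitting an empirical relative entropy into binomial terms is an idea we take from \cite{agrawal}. Strengthening a weak second moment bound by concentration is a device of Frieze \cite{frieze}.

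\subsubsection*{Local search as a spin dynamics}

Hill climbing on overlapping blocks resembles the zero-temperature dynamics of a spin chain. From that area we borrow a construction in the manner of Harris \cite{harris}, the energy argument of Newman and Stein \cite{ns}, and a solvable example \cite{dgl}.

\subsection{Article contents}

Section~\ref{sec:basic} collects notation and tools. Section~\ref{sec:sym} proves the main theorem, which improves \eqref{eq:old} and gives a matching lower bound. Section~\ref{sec:ex} applies it to two families and treats growing block length. Section~\ref{sec:gen} establishes the threshold for non-symmetric and overlapping problems. Section~\ref{sec:exp} compares the estimates with published experiments, and Section~\ref{sec:conc} concludes.

\section{Basic notions}\label{sec:basic}

Logarithms are natural. We write $H$ for entropy, $h(p)=H(p,1-p)$, and $K(P\|Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)}$. For a distribution $P$ on $\{0,1\}^2$ with marginals $P_X,P_Y$, put
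\[
I(P)=H(P_X)+H(P_Y)-H(P),\qquad J(P)=I(P)/H(P).
\]
At the four vertices of the simplex, where $H=0$, we give $J$ any value in $[0,1]$. No result depends on this choice. Elsewhere $J$ is continuous. For $\tau\in[0,1]$ define the compact sets
\[
F_-(\tau)=\{P:I(P)\leq\tau H(P)\},\qquad F_+(\tau)=\{P:I(P)\geq\tau H(P)\}.
\]
Both contain the vertices.

Let $\widehat P$ be the empirical distribution of $s$ independent samples from a distribution $Q$ on at most four points. We use the following known facts.
\begin{enumerate}
\item[(T1)] If $W$ is binomial $B(s,p)$, then $\prob(sH_p(W/s)\geq y)\leq2e^{-y}$ (the Chernoff bound).
\item[(T2)] If $sP$ has integer entries, then $\prob(\widehat P=P)$ lies between $(s+1)^{-4}e^{-sK(P\|Q)}$ and $e^{-sK(P\|Q)}$ \cite[Ch.~11]{ct}.
\item[(T3)] $\prob(sK(\widehat P\|Q)\geq y)\leq\Psi(y)$, where $\Psi(y)=(ey/3)^3e^{-y}$ for $y>3$ and $\Psi(y)=1$ otherwise \cite[Theorem~I.2]{agrawal}.
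\item[(T4)] If $Y$ is a function of $s$ independent samples, and replacing one sample changes $Y$ by at most $2/s$, then $\prob(|Y-\mean Y|\geq y)\leq2e^{-sy^2/2}$ \cite{mcd}.
\end{enumerate}

For a distribution $\pi$ on $\{0,1\}$ with positive entries, let
\[
R_\pi(\tau)=-\frac1{1+\tau}\log\big(\pi(0)^{1+\tau}+\pi(1)^{1+\tau}\big).
\]
This is minus the logarithm of the $\ell^{1+\tau}$ norm of $\pi$. Hence it is continuous and strictly increasing, $R_\pi(0)=0$, and $R_\pi(1)<-\log\max\pi$.

\begin{lem}\label{lem:renyi}
If $P\in F_+(\tau)$, then $K(P\|\pi\otimes\pi')\geq R_\pi(\tau)+R_{\pi'}(\tau)$. Moreover, there is a distribution $P^\tau$, not a vertex, with both marginals equal to some $\pi^\tau$, such that
\[
J(P^\tau)=\tau,\qquad K(P^\tau\|\pi\otimes\pi)=2R_\pi(\tau),\qquad K(\pi^\tau\|\pi)\leq R_\pi(\tau).
\]
\end{lem}
\begin{proof}
Let $\pi^\tau$ be the distribution proportional to $\pi(x)^{1+\tau}$. Then
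\[
-\frac{H(P_X)}{1+\tau}-\sum_xP_X(x)\log\pi(x)=R_\pi(\tau)+\frac{K(P_X\|\pi^\tau)}{1+\tau}.
\]
Add the same identity for $P_Y$ and $\pi'$. The first claim follows, since $P\in F_+(\tau)$ means $H(P)\leq(H(P_X)+H(P_Y))/(1+\tau)$.

Along the segment from $\pi^\tau\otimes\pi^\tau$ to the diagonal coupling of $\pi^\tau$, the function $J$ runs from $0$ to $1$. Choose $P^\tau$ on it with $J=\tau$. All the inequalities are then equalities. Finally, $K(P^\tau\|\pi\otimes\pi)=I(P^\tau)+2K(\pi^\tau\|\pi)$ gives the last claim.
\end{proof}

\begin{lem}\label{lem:open}
If $P$ is not a vertex and $0<J(P)<1$, then arbitrarily close to $P$ there are distributions with the same support and smaller $J$.
\end{lem}
\begin{proof}
A two-point support gives $J\in\{0,1\}$. If the support is full, move towards $P_X\otimes P_Y$. This keeps the marginals, lowers $I$ and raises $H$.

Otherwise, after relabelling values, $P=(x,y,u,0)$ with $x,y,u>0$. Let $P_t=(1-ty-tu,ty,tu,0)$. The function
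\[
I(P_t)-J(P)H(P_t)=h(ty)+h(tu)-(1+J(P))H(P_t)
\]
vanishes at $t=1$. Its derivative there is $\log\big((1-y)(1-u)/x^{1+J(P)}\big)$. This is positive, because $(1-y)(1-u)=x+yu>x$. Take $t$ slightly below~$1$.
\end{proof}

\section{Sharp analysis of symmetric problems}\label{sec:sym}

\subsection{The decomposition procedure}

We use the model of \cite{pfp}. Each individual starts as a uniformly random binary string and receives its own uniformly random order of genes. The First Improvement Hill Climber (FIHC) passes through the genes in this order and flips a gene whenever this strictly increases the fitness. Passes are repeated, in the same order, until one changes nothing.

A population consists of $s$ independent individuals of this kind. The DSM has entries $1-J(P_{ij})$, where $P_{ij}$ is the empirical distribution of genes $i,j$. A pair is called \emph{dependent} if it lies in a common block and \emph{independent} otherwise.

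\begin{defn}
The decomposition is \emph{perfect} if $J(P_{ij})$ is strictly larger for each dependent pair than for each independent pair. Let $\Phi(s)$ be the probability of this event. For $\alpha\in(0,1)$, let $s^*$ be the least integer such that $\Phi(s)\geq\alpha$ for all $s\geq s^*$.
\end{defn}

For every $\tau$, the union bound gives
\begin{equation}\label{eq:union}
1-\Phi(s)\leq\sum_{ij\text{ dependent}}\prob\big(P_{ij}\in F_-(\tau)\big)+\sum_{ij\text{ independent}}\prob\big(P_{ij}\in F_+(\tau)\big).
\end{equation}
The proof in \cite{pfp} also separates the two kinds of pairs, but by level sets of $H$. We use level sets of $J$ itself.

\subsection{Geometry of symmetric problems}

In this section and the next, the fitness is
\[
f(x)=\sum_{l=0}^{r-1}g(x_{kl+1}+\dots+x_{kl+k}),\qquad g(u)=g(k-u).
\]
After FIHC the blocks are independent. The distribution of a block is invariant under permuting its genes and under complementing all of them. Complementing one gene of a pair does not change $J$. We may therefore take the distribution of a dependent pair to be
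\[
Q_\varepsilon=\tfrac12(1-\varepsilon,\ \varepsilon,\ \varepsilon,\ 1-\varepsilon),\qquad\varepsilon=1-2\tilde q,
\]
with entries in the order $00,01,10,11$. An independent pair has distribution $Q_{1/2}$. We assume $0<\varepsilon<\frac12$, as \eqref{eq:old} requires. The two endpoints are covered by Theorem~\ref{thm:gen}.

Write an arbitrary distribution as
\[
P=\tfrac12(1-w+m,\ w+\delta,\ w-\delta,\ 1-w-m).
\]
If $P$ is the empirical distribution of $s$ samples from $Q_\varepsilon$, then $W=sw$ is $B(s,\varepsilon)$. Given $W$, the variables $sm$ and $s\delta$ are independent sums of $s-W$ and $W$ fair signs. Put
\[
a(z)=H_\varepsilon(z),\qquad b(z)=H_{1/2}(z)=\log2-h(z),\qquad\tau_z=\frac{\log2-h(z)}{\log2+h(z)},
\]
so that $\tau_z=J(Q_z)$. Put also
\[
\Delta_0=(1-w)\,b\Big(\frac{P(00)}{1-w}\Big),\qquad\Delta_1=w\,b\Big(\frac{P(01)}w\Big),
\]
where a term with zero weight is zero. The chain rule gives
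\begin{equation}\label{eq:chain}
H(P)=\log2+h(w)-\Delta_0-\Delta_1,\qquad K(P\|Q_\varepsilon)=a(w)+\Delta_0+\Delta_1 .
\end{equation}
The next lemma limits the effect of $m$ and $\delta$ on $J$.

\begin{lem}\label{lem:geom}
Let $0<z<\frac12$ and $\bar z=z+\frac12$.
\begin{enumerate}
\item If $P\in F_-(\tau_z)$, then $w\geq z(1-m^2)$.
\item If $P\in F_+(\tau_z)$, then
\[
b(z)-b(w)\leq\Big(1-\frac{\bar z(1-w)}{\log2}\Big)\Delta_0+\Big(1-\frac{\bar zw}{\log2}\Big)\Delta_1 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(1) Suppose $w<z(1-m^2)$. Then $P$ is not a vertex, and $w=y(1-m^2)$ for some $0\leq y<z$. Since $\tau_y>\tau_z$, it suffices to prove $J(P)\geq\tau_y$. For $y=0$ we have $J(P)=1$. For $y>0$ put $\beta=h(y)/\log2$. We must show
\[
S:=2H(P)-(1+\beta)\big(H(P_X)+H(P_Y)\big)\leq0 .
\]
Fix $w$ and $m$. Then $S$ is an even function of $\delta\in[-w,w]$. As $w\leq1-|m|$,
\begin{align*}
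\frac{\partial^2S}{\partial\delta^2}
&=-\frac{2w}{w^2-\delta^2}+(1+\beta)\sum_{\pm}\frac{1\pm m}{(1\pm m)^2-\delta^2}\\
&\leq-\frac{2w}{w^2-\delta^2}+\frac{2(1+\beta)}{1-m^2}\cdot\frac{w^2}{w^2-\delta^2}
=\frac{2w\,\big(y(1+\beta)-1\big)}{w^2-\delta^2}\leq0 .
\end{align*}
So $S$ is largest at $\delta=0$. There, with $x=(1+m)/2$, we have $S=-2G(y)$, where
\[
G(y)=\frac{h(x)h(y)}{\log2}-x\,h\big(2y(1-x)\big)-(1-x)\,h(2yx).
\]
Direct calculation gives $G(0)=G(\frac12)=G'(\frac12)=0$ and
\[
y(1-y)G''(y)=\frac{1-m^2}{1-m^2y^2/(1-y)^2}-\frac{h(x)}{\log2}.
\]
The right side is nondecreasing in $y$. Thus, for some $y_0$, the function $G$ is concave on $[0,y_0]$ and convex on $[y_0,\frac12]$. On the convex part $G\geq0$, because $G(\frac12)=G'(\frac12)=0$. On the concave part $G\geq0$, because this holds at both ends.

(2) The series $b(\frac{1+t}2)=\sum_{j\geq1}\frac{t^{2j}}{2j(2j-1)}$ shows that $t^2/2\leq b(\frac{1+t}2)\leq t^2\log2$. The marginals of $P$ correspond to $t=m\pm\delta$. Hence
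\[
2\log2-H(P_X)-H(P_Y)\geq m^2+\delta^2\geq\frac{(1-w)\Delta_0+w\Delta_1}{\log2}.
\]
Let $v=1/(1+\tau_z)=(\log2+h(z))/(2\log2)$. Concavity of $h$ gives $v\geq\bar z$. The assumption reads $H(P)\leq v(H(P_X)+H(P_Y))$, so
\[
H(P)\leq\log2+h(z)-\frac{\bar z}{\log2}\big((1-w)\Delta_0+w\Delta_1\big).
\]
Now substitute \eqref{eq:chain}.
\end{proof}

We need a truncated version of the Chernoff exponent $a$, namely
\[
\tilde a(z)=\max_{0\leq u\leq3/8}\big\{u-\log(1-\varepsilon+\varepsilon e^{u/z})\big\}.
\]

\begin{lem}\label{lem:exp}
On the interval $(\varepsilon,\frac12)$ the following hold.
\begin{enumerate}
\item If $za'(z)\leq\frac38$, then $\tilde a(z)=a(z)$. Otherwise $\tilde a(z)>b(z)/2$.
\item The function $\sqrt a+\sqrt b$ is nondecreasing.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The unconstrained maximum is attained at $u=za'(z)$, and its value is $a(z)=u+\log(1-z+ze^{-u/z})$. If $za'(z)>\frac38$, increase $\varepsilon$ until $za'(z)=\frac38$. This can only lower $\tilde a(z)$. Therefore
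\[
\tilde a(z)\geq\chi(z):=\tfrac38+\log\big(1-z+ze^{-3/(8z)}\big).
\]
The function $\chi$ decreases. So for $z\geq\frac14$ we have $\chi(z)\geq\log\cosh\frac38>0.068$, while $b(z)/2\leq b(\frac14)/2<0.066$. For $z\leq\frac14$ we have $\chi(z)-b(z)/2\geq\frac38+\log(1-z)-b(z)/2$. The last function is concave and is positive at $0$ and at $\frac14$.

(2) The second derivative $a''=b''=1/(z(1-z))$ decreases. Hence
\[
a'(z)^2=2\int_\varepsilon^za'a''\geq\frac{2a(z)}{z(1-z)},\qquad b'(z)^2=2\int_z^{1/2}|b'|\,b''\leq\frac{2b(z)}{z(1-z)}.
\]
This means that $(\sqrt a)'\geq|(\sqrt b)'|$.
\end{proof}

Since $a$ increases from zero and $b$ decreases to zero, there is a unique $z_*\in(\varepsilon,\frac12)$ with $2a(z_*)=b(z_*)$. As $\tilde a\leq a$, Lemma~\ref{lem:exp}(1) forces
\begin{equation}\label{eq:zstar}
z_*a'(z_*)\leq\tfrac38,\qquad\tilde a(z_*)=a(z_*).
\end{equation}
Let $p_1(z)$ be the probability that $P_{ij}\in F_-(\tau_z)$ for a dependent pair. Let $p_2(z)$ be the probability that $P_{ij}\in F_+(\tau_z)$ for an independent pair.

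\begin{lem}\label{lem:tails}
For all $s\geq1$ and $z\in(\varepsilon,\frac12)$,
\[
p_1(z)\leq2e^{-s\tilde a(z)},\qquad p_2(z)\leq2z^{-2}e^{-sb(z)}.
\]
Moreover, $p_1(z)=O(s^{-1/2}e^{-sa(z)})$ and $p_2(z)=O(s^{-1/2}e^{-sb(z)})$, uniformly in a neighbourhood of $z_*$.
\end{lem}
\begin{proof}
Let $\zeta$ be an independent standard normal variable and $0\leq u<\frac12$. From $\cosh t\leq e^{t^2/2}$ we get
\[
\mean(e^{usm^2}\mid W)=\mean(e^{\sqrt{2us}\,m\zeta}\mid W)\leq\mean e^{u\zeta^2}=(1-2u)^{-1/2}.
\]
Lemma~\ref{lem:geom}(1) and Markov's inequality give
\begin{equation}\label{eq:c1}
\prob\big(P_{ij}\in F_-(\tau_z)\mid W\big)\leq(1-2u)^{-1/2}e^{(u/z)(W-sz)}.
\end{equation}
Taking expectations and optimizing over $u\leq\frac38$ bounds $p_1$.

For an independent pair put $\kappa_0=1-\bar z/(2\log2)$ and $\kappa_1=1-\bar zz/\log2$. Both lie in $(0,1)$. Let $V=\kappa_0V_0+\kappa_1V_1$, where $V_0-\log2$ and $V_1-\log2$ are standard exponential variables, independent of each other and of $W$. Given $W$, the variables $s\Delta_0$ and $s\Delta_1$ are independent, and by (T1) they are stochastically dominated by $V_0$ and $V_1$. Hence
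\begin{equation}\label{eq:c2}
\prob\big(P_{ij}\in F_+(\tau_z)\mid W\big)\leq\prob\big(V\geq sb(z)-sb(w)\mid W\big).
\end{equation}
Indeed, for $z\leq w\leq\frac12$ this follows from Lemma~\ref{lem:geom}(2). For $\frac12\leq w\leq1-z$ exchange $\Delta_0$ and $\Delta_1$. For other $w$ the right side is $1$.

Average \eqref{eq:c2} and apply (T1) conditionally on $V$. We obtain $p_2(z)\leq2e^{-sb(z)}\mean e^V$, where
\[
\mean e^V=\frac{2^{\kappa_0+\kappa_1}}{(1-\kappa_0)(1-\kappa_1)}=\frac{8\log^22}{z\,\bar z^2e^{\bar z^2}}\leq\frac1{z^2}.
\]
The last step uses $e^t\geq\sqrt{2et}$ and the AM--GM inequality for $\bar z=\frac14+\frac14+z$. They give $\bar z^2e^{\bar z^2}\geq\frac{27}{16}\sqrt{2e}\,z>3.9z$, whereas $8\log^22<3.9$.

We turn to the refined bounds. For a dependent pair,
\begin{equation}\label{eq:tilt}
\prob(W=l)=e^{-sa(z)-a'(z)(l-sz)}\,\prob\big(B(s,z)=l\big).
\end{equation}
For an independent pair the same holds with $b$ in place of $a$. By Stirling's formula, the last factor is $O(s^{-1/2})$, and it has exactly this order if $l-sz$ is bounded.

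For $p_1$, sum \eqref{eq:tilt} over $l\geq sz$ as a geometric series. For $l<sz$, first multiply by \eqref{eq:c1} with $u=\frac25$. By \eqref{eq:zstar}, $u/z-a'(z)$ is positive and bounded away from zero near $z_*$, so this series is geometric too.

For $p_2$, by symmetry it suffices to treat $l\leq s/2$. The terms $l\leq sz$ again form a geometric series. For $sz<l\leq s/2$ put $y_l=sb(z)-sb(l/s)$. Stirling's formula gives $\prob(W=l)=O(s^{-1/2}e^{-sb(z)+y_l})$. Since $\kappa_0,\kappa_1<1$, the bound \eqref{eq:c2} is $O(e^{-(1+c)y_l})$ for some $c>0$. Convexity of $b$ gives $y_l\geq2b(z)(l-sz)$, so $\sum_le^{-cy_l}=O(1)$.
\end{proof}

\subsection{Main theorem}

\begin{thm}\label{thm:main}
Consider $r\geq2$ blocks with a symmetric function of unitation and $0<\varepsilon<\frac12$. For all $s\geq1$ and $z\in(\varepsilon,\frac12)$,
\begin{equation}\label{eq:new}
1-\Phi(s)\leq2N_1e^{-s\tilde a(z)}+2z^{-2}N_2e^{-sb(z)}.
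\end{equation}
Let $\hat s$ be the least $s$ for which the right side is at most $1-\alpha$ for some $z$.
\begin{enumerate}
\item For all $g,k,r,\alpha$ we have $s^*\leq\hat s\leq\lceil s_{min}/2\rceil$.
\item Put $E=a(z_*)$, $\eta=a'(z_*)$ and $\eta'=-b'(z_*)$. For fixed $g$ and $\alpha$, as $r\to\infty$,
\[
s^*=\frac1E\Big(\log r-\frac{\eta+\eta'}{4\eta+2\eta'}\log\log r\Big)+O(1).
\]
\item In the same limit, $\hat s/s^*\to1$ and
\[
\frac{s_{min}}{s^*}\to\frac{2E}{E_0}\geq2\Big(\frac{1+\sqrt6}{1+\sqrt2}\Big)^2>4.08 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Inequality \eqref{eq:new} follows from \eqref{eq:union} and Lemma~\ref{lem:tails}. Its right side is nonincreasing in $s$, so $s^*\leq\hat s$.

(1) The functions $H_{1/4}(q)$ and $b(2q)$ vanish at $q=\frac14$ together with their derivatives. On $[\frac14,\frac12)$ their second derivatives are at most $\frac{16}3$ and at least $16$, respectively. Thus $b(2q)\geq3H_{1/4}(q)$. For $z_0=1-2\rho$, equations \eqref{eq:E0} now give $a(z_0)=E_0$ and $b(z_0)\geq6E_0$. By Lemma~\ref{lem:exp}(2),
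\begin{equation}\label{eq:compare}
\sqrt{a(z)}+\sqrt{b(z)}\geq(1+\sqrt6)\sqrt{E_0}\qquad\text{for }z_0\leq z<\tfrac12 .
\end{equation}

Choose $z\in(z_0,\frac12)$ with $b(z)=4E_0$. Then $a(z)\geq(\sqrt6-1)^2E_0>2E_0$, so $\tilde a(z)\geq2E_0$ by Lemma~\ref{lem:exp}(1). Also $b(z)\leq\frac23\log2$, which implies $z>0.061$ and $2z^{-2}<538$.

Let $e^L=(N_1+8N_2)/(1-\alpha)$. For $k=2$ only $\varepsilon\in\{0,\frac12\}$ is possible, so $k\geq3$ and $e^L\geq78$. For $s\geq L/(2E_0)$ the right side of \eqref{eq:new} is at most
\[
e^{-L}(2N_1+538e^{-L}N_2)\leq e^{-L}(2N_1+7N_2)\leq1-\alpha,
\]
because $N_1\leq N_2$.

(2) Let $s_r$ be the claimed expression without the $O(1)$ term, and put
\[
z=z_*-\frac{\log\log r}{(4\eta+2\eta')s_r}.
\]
Taylor's formula gives
\[
s_ra(z)=\log r-\tfrac12\log\log r+o(1),\qquad s_rb(z)=2\log r-\tfrac12\log\log r+o(1).
\]
Consider $\lambda_1=rs^{-1/2}e^{-sa(z)}$ and $\lambda_2=r^2s^{-1/2}e^{-sb(z)}$. Both have order one at $s=s_r$, and both decrease at least geometrically in $s$. By Lemma~\ref{lem:tails}, $1-\Phi(s)=O(\lambda_1+\lambda_2)$. Hence $s^*\leq s_r+O(1)$.

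For the lower bound, note that $J$ is smooth near $Q_{z_*}$ and invariant under $(m,\delta)\mapsto(-m,-\delta)$. So $J(P)=\tau_w+O(m^2+\delta^2)$ there, and $d\tau_w/dw<0$. Fix a large integer $C$, and consider the events
\[
G_\pm=\big\{W=\lfloor sz\rfloor\pm C,\ \ m^2+\delta^2\leq2/s\big\}.
\]
For large $s$, the event $G_+$ implies $J<\tau_z$ and $G_-$ implies $J>\tau_z$. Since $\mean(m^2+\delta^2\mid W)=1/s$, the second condition has conditional probability at least $\frac12$. By \eqref{eq:tilt}, $G_+$ has probability of order $\lambda_1/r$ for a dependent pair, and $G_-$ has probability of order $\lambda_2/r^2$ for an independent pair.

Choose one pair in each block. By independence, $G_+$ occurs for one of them with probability $1-O(1/\lambda_1)$.

Next choose one gene in each block, and let $Z$ count the pairs of these genes for which $G_-$ occurs. Disjoint pairs are independent. For two pairs sharing a gene, the two counts $W$ are independent, so both events occur with probability at most $4\prob(G_-)^2$. Chebyshev's inequality gives $\prob(Z=0)=O(1/\lambda_2+1/r)$.

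Thus $\Phi(s)=O(1/\lambda_1+1/\lambda_2+1/r)$. This is below $\alpha$ at $s=\lfloor s_r-C'\rfloor$, for a large constant $C'$ and all large $r$.

(3) Taking $z=z_*$ in \eqref{eq:new} and using \eqref{eq:zstar} gives $\hat s\leq E^{-1}\log r+O(1)$. So $\hat s/s^*\to1$. Further, $s_{min}\sim2E_0^{-1}\log r$. Since $2a(z_0)<b(z_0)$, we have $z_*>z_0$, and \eqref{eq:compare} yields $(1+\sqrt2)\sqrt E\geq(1+\sqrt6)\sqrt{E_0}$.
\end{proof}

\section{Two applications of the estimate}\label{sec:ex}

\subsection{Bimodal deceptive functions}

Let $\theta=1-2\varepsilon$ be the absolute correlation of two dependent genes. The bimodal function of even order $k$ has $g(0)=g(k)=\frac k2$ and $g(u)=\frac k2-|u-\frac k2|-1$ otherwise. The formula for $\tilde q$ in \cite[Section~4]{pfp} gives
\[
\theta=\frac{1-k2^{2-k}}{k-1}.
\]
For $k=6$ we get $\varepsilon=\frac7{16}$ and $1/E\approx742$. The coefficient of $\log r$ in \eqref{eq:old} is $2/E_0\approx3060$.

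The correlation vanishes as $k$ grows. The estimate $\hat s$ is asymptotically exact in this regime too, even with two blocks.

\begin{thm}\label{thm:k}
Fix $\alpha$. Consider any sequence of symmetric problems with $k\to\infty$, $0<\theta\to0$ and arbitrary $r\geq2$. Then
\[
s^*\sim\hat s\sim S:=2\theta^{-2}\big(\sqrt{\log N_1}+\sqrt{\log N_2}\big)^2 .
\]
\end{thm}
\begin{proof}
Note that $\log N_1\leq\log N_2=O(\log N_1)$. Take
\[
1-2z=t=\frac{\theta\sqrt{\log N_2}}{\sqrt{\log N_1}+\sqrt{\log N_2}}.
\]
Then $a'(z)\to0$, so $\tilde a(z)=a(z)\sim(\theta-t)^2/2$, and $b(z)\sim t^2/2$. Hence $\hat s\leq(1+o(1))S$.

Now fix $c\in(\frac12,1)$ and let $s=\lfloor c^2S\rfloor$. It suffices to show $\Phi(s)\to0$. Encode the genes by signs $\sigma_i$. For a pair $e=ij$ let $Y_e=\pm\sigma_i\sigma_j$, with the sign chosen so that $\mean Y_e\in\{0,\theta\}$. Let $\bar Y_e$ be its population mean.

Distinct variables $Y_e$ have uniformly vanishing covariances. Indeed, $Y_eY_{e'}$ is, up to sign, a product of two or four distinct $\sigma_i$, and its mean factors over the blocks. An odd number of signs from one block contributes $0$, and two contribute $\pm\theta$. For four, let $\bar\sigma$ be the average sign in the block. Exchangeability gives
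\[
|\mean\sigma_1\sigma_2\sigma_3\sigma_4|\leq\mean\bar\sigma^4+O(1/k)\leq\mean\bar\sigma^2+O(1/k)\leq\theta+O(1/k).
\]

Consider either family of pairs, with $N=N_1$ or $N=N_2$ members. Put $u=\sqrt{2\log N/s}$, which has order $\theta$. Let $M$ be the largest deviation of $\bar Y_e$ from its mean in a prescribed direction. We claim that $M/u\to1$ in probability.

Hoeffding's inequality gives the upper bound. For the lower bound, let $Z$ count the deviations of size at least $u$. By Stirling's formula, each has probability $N^{-1+o(1)}$. The sum $Y_e+Y_{e'}$ has variance $2+o(1)$, so by Bernstein's inequality two deviations occur together with probability at most $N^{-2+o(1)}$. Thus
\[
\prob(M\geq u)\geq(\mean Z)^2/\mean Z^2\geq N^{-o(1)}.
\]
By (T4), $\mean M\geq u-o(u)$. A second use of (T4) proves the claim.

Let $u_1\leq u_2$ be the two values of $u$, so that $u_1+u_2\sim\theta/c$. With probability tending to one, some dependent pair has $\bar Y_e=\theta-u_1+o(\theta)>0$, and some independent pair has $\bar Y_e=u_2+o(\theta)$. The second value exceeds the first by $(1/c-1+o(1))\theta$.

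By Hoeffding's inequality, the population means of all the $\sigma_i$ are also $O(\theta)$ with probability tending to one. Expanding the entropies at the centre of the simplex then gives $J=\bar Y_e^2/(4\log2)+o(\theta^2)$ for both pairs. So the decomposition is not perfect.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:k} show that for bimodal functions with $k\geq6$ we have $\hat s/s^*\to1$ whenever the problem length $rk$ tends to infinity.

\subsection{Reverted bimodal deceptive functions}

Here $g(\frac k2)=k$ and $g(u)=|u-\frac k2|$ otherwise. For $k=6$ one has $\varepsilon=\frac38$ \cite[Section~4]{pfp}. Then $1/E\approx182$, compared with $2/E_0\approx763$. For $r=10$ and $\alpha=0.9$, the choice $z=0.432$ in \eqref{eq:new} shows that $1350$ individuals suffice, while $s_{min}=4496$.

\section{What can be said without symmetry or disjoint blocks}\label{sec:gen}

\subsection{Limit distributions}

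Fix $k\geq2$, an arbitrary function $\varphi:\{0,1\}^k\to\mathbb R$, and a step $1\leq d\leq k$. Let $n=rd$ and
\begin{equation}\label{eq:cyclic}
f(x)=\sum_{l=0}^{r-1}\varphi(x_{dl+1},\dots,x_{dl+k}),
\end{equation}
with indices modulo $n$. Consecutive blocks share $k-d$ genes. The case $d=k$ includes all concatenations studied in \cite{pfp}.

For $d<k$, an independent pair (one with no common block) need not be stochastically independent. Also, the number of passes may grow with $r$. We first show that distant genes still decouple.

\begin{lem}\label{lem:limit}
There is a random binary sequence $(\xi_i)_{i\in\Z}$, with distribution invariant under the shift by $d$, having the following property. Fix finite sets $S_1,\dots,S_v\subset\Z$. Shift them by multiples of $d$ and place them on the cycle so that their mutual distances tend to infinity with $r$. Then the joint distribution of the optimized genes on these sets converges to the product of the distributions of $(\xi_i)_{i\in S_1},\dots,(\xi_i)_{i\in S_v}$. The same holds for $\xi$ itself on shifted sets that move apart.
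\end{lem}
\begin{proof}
Give each gene $i$ an independent label, consisting of a fair initial bit and an independent uniform $U_i\in(0,1)$. Examine gene $i$ at times $U_i,1+U_i,2+U_i,\dots$, and flip it if this increases the sum of $\varphi$ over the blocks containing it. On the cycle this reproduces FIHC. We also run it on $\Z$.

\emph{Influence travels at bounded speed.} Consider sequences $i=i_0,\dots,i_\ell$ of distinct genes with consecutive distances below $k$. Call such a sequence a $T$-path if its genes have decreasing examination times in $[0,T]$. There are at most $(2k)^\ell$ sequences. For each, the expected number of decreasing choices of times for $i_1,\dots,i_\ell$ is $T^\ell/\ell!$. So a $T$-path with $\ell$ steps starts at $i$ with probability at most
\begin{equation}\label{eq:path}
(2kT)^\ell/\ell!\leq e^{-\ell}\qquad\text{for }T\leq\ell/(15k).
\end{equation}
Hence, almost surely, only finitely many genes can influence $i$ by time $T$, and the process on $\Z$ is well defined.

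Now take $\ell=\lfloor n/(3k)\rfloor$ and $T=\lfloor\ell/(15k)\rfloor$. Give the cycle and the line the same labels within distance $k\ell$ of $i$. A gene inside this window can first differ between the two processes only when it is examined, and only if a gene sharing a block with it already differs. Tracing first differences back from $i$ produces a $T$-path with $\ell$ steps. By \eqref{eq:path}, gene $i$ has the same history up to time $T$ in both processes, except with probability at most $e^{-\ell}$.

\emph{FIHC stops by time $T$.} Let $\nu_t^r$ and $\nu_t$ be the expected numbers of flips of genes $1,\dots,d$ in pass $t$, on the cycle and on the line. A flip has finitely many possible gains, so it gains at least a positive constant. The total gain on the cycle is $O(r)$. By rotation invariance, $\sum_t\nu_t^r$ is therefore bounded uniformly in $r$.

Since $|\nu_t^r-\nu_t|\leq de^{-\ell}$ for $t\leq T$, we get $\sum_t\nu_t<\infty$. Thus each gene on the line flips finitely often. Let $\xi_i$ be its final value. Summability also gives a pass $t\in[T/2,T]$ with $\nu_t=o(1/T)=o(1/r)$. On the cycle, this pass changes something with probability at most $r\nu_t^r=o(1)$. So, in the coupling above, the optimized gene $i$ equals $\xi_i$ with probability $1-o(1)$.

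\emph{Decoupling.} The variable $\xi_i$ is a measurable function of the labels. It therefore agrees with a function of the labels within distance $L$ of $i$, except with a probability that tends to zero as $L\to\infty$. Choose these functions consistently under shifts by $d$. Applied to the labels of the cycle, they give the optimized genes with the same error plus $o(1)$. Functions of disjoint windows are independent. Let first the distances and then $L$ tend to infinity.
\end{proof}

For $d=k$, the sequence $\xi$ simply consists of independent optimized blocks.

\subsection{The general threshold}

Let $\pi_i$ be the distribution of $\xi_i$, and $Q_{ij}$ that of $(\xi_i,\xi_j)$. We assume that no $\xi_i$ is almost surely constant; such a gene would have zero mutual information with all the others. Define
\begin{gather*}
A(\tau)=\min_{ij\text{ dependent}}\ \min_{P\in F_-(\tau)}K(P\|Q_{ij}),\\
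B(\tau)=\inf_{ij\text{ independent}}\ \min_{P\in F_+(\tau)}K(P\|Q_{ij}),\qquad
R(\tau)=\min_{1\leq i\leq d}R_{\pi_i}(\tau),\\
E=\sup_{0\leq\tau\leq1}\min\{A(\tau),B(\tau),R(\tau)\}.
\end{gather*}
The three rates describe errors on dependent pairs, on nearby independent pairs and on distant pairs, respectively.

\begin{thm}\label{thm:gen}
Consider \eqref{eq:cyclic} under the above assumption. Let $r\to\infty$ and $s=s(r)$.
\begin{enumerate}
\item If $0<c<E$ and $s\geq c^{-1}\log r$, then $\Phi(s)\to1$.
\item If $c>E$ and $s\leq c^{-1}\log r$, then $\Phi(s)\to0$.
\item We have $E>0$ if and only if
\[
\min_{ij\text{ dependent}}J(Q_{ij})>\sup_{ij\text{ independent}}J(Q_{ij}).
\]
In that case $s^*\sim E^{-1}\log r$ for every $\alpha\in(0,1)$.
\item If $d=k$, then $E=\sup_\tau\min\{A(\tau),R(\tau)\}$, and for all finite $r,s$ and all $\tau$,
\[
1-\Phi(s)\leq N_1\Psi\big(sA(\tau)\big)+N_2\Psi\big(2sR(\tau)\big).
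\]
\end{enumerate}
\end{thm}

For symmetric concatenations, comparison with Theorem~\ref{thm:main} shows that the two meanings of $E$ agree.

\begin{proof}
(1) Choose $c'>c$ and $\tau$ such that $A(\tau)$, $B(\tau)$ and $R(\tau)$ exceed $c'$. For compact $F$, the function $Q\mapsto\min_{P\in F}K(P\|Q)$ is lower semicontinuous. Call its value at the distribution of a pair on the cycle the rate of that pair. Here $F=F_-(\tau)$ for dependent pairs and $F=F_+(\tau)$ for independent ones.

There is $L\geq k$ such that, for large $r$, all pairs at distance above $L$ have rate at least $2c'$. Otherwise Lemma~\ref{lem:limit} would produce a product $\pi_i\otimes\pi_j$ with rate at most $2c'$, contrary to Lemma~\ref{lem:renyi}. The remaining pairs fall into finitely many classes under shifts. By Lemma~\ref{lem:limit}, their rates are eventually at least $c'$. Now \eqref{eq:union} and (T3) give
\[
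1-\Phi(s)\leq Ln\,\Psi(sc')+n^2\Psi(2sc')\to0 .
\]

(2) By passing to subsequences, we may assume that $s$ is bounded or tends to infinity. If $s$ is bounded, the pigeonhole principle gives two distant blocks that agree in every individual. A dependent pair and an independent pair then have the same empirical distribution, so $\Phi(s)=0$. Assume therefore that $s\to\infty$.

Since $E\leq R(1)<\min_i(-\log\max\pi_i)$, we may lower $c$ so that
\[
E<c<\min_i(-\log\max\pi_i).
\]
Then no vertex $P$ satisfies $K(P\|Q_{ij})\leq c$.

Say that $P$ is \emph{attained} by a family of pairs if the minimum of $\|P_{ij}-P\|_1$ over the family tends to zero in probability. We prove two claims.
\begin{enumerate}
\item[(a)] If $K(P\|Q_{ij})<c$, then $P$ is attained by the shifts of the pair $ij$.
\item[(b)] If $R_{\pi_i}(\tau)<c$, then the distribution $P=P^\tau$ of Lemma~\ref{lem:renyi}, with $\pi=\pi_i$, is attained by independent pairs.
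\end{enumerate}
Take $r^{1-o(1)}$ shifts of the pair, or of the gene $i$, by multiples of $d\lceil\log r\rceil$, spread around the cycle. In case (b), split them into two groups of $M=r^{1-o(1)}$ genes and use the pairs with one gene from each group. Choose $P_s\to P$ such that $sP_s$ has integer entries and $P_s$ vanishes wherever $P$ does. Let $Z$ count the chosen pairs whose empirical distribution is $P_s$.

First consider the ideal model in which the shifts are independent and have their limit distributions. In case (a), $Z$ is binomial, and $\mean Z\to\infty$ by (T2). In case (b), let $p$ be the probability that a given pair is counted. Let $p'$ and $p''$ be the probabilities that a gene has, as its empirical distribution, the first and the second marginal of $P_s$. Given the values of one gene, the probability that a pair is counted depends only on the empirical distribution of that gene. So two pairs sharing a gene are both counted with probability $p^2/p'$ or $p^2/p''$. Hence
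\[
\frac{\operatorname{Var}Z}{(\mean Z)^2}\leq\frac1{M^2p}+\frac1{Mp'}+\frac1{Mp''}\to0
\]
by (T2) and Lemma~\ref{lem:renyi}. In both cases $(\mean Z)^2/\mean Z^2\to1$ in the ideal model.

Return to the cycle. Every term in $\mean Z$ and $\mean Z^2$ involves at most four shifts. In each individual, it involves only configurations of positive ideal probability. By Lemma~\ref{lem:limit}, their true probabilities differ from the ideal ones by a factor $1+o(1)$, uniformly in the shifts. The two moments therefore change by factors $e^{o(s)}$, and $\prob(Z>0)\geq e^{-o(s)}$.

Let $Y$ be the minimum of $\|P_{ij}-P_s\|_1$ over the chosen pairs. By (T4),
\[
e^{-o(s)}\leq\prob(Y=0)\leq2e^{-s(\mean Y)^2/2}.
\]
So $\mean Y\to0$, which proves (a) and (b).

Now fix $c'\in(E,c)$. Let $\sigma$ be the least value of $J$ on the compact set of all $P$ with $K(P\|Q_{ij})\leq c'$ for some dependent pair. For $\tau<\sigma$ we have $A(\tau)\geq c'>E$, and therefore
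\begin{equation}\label{eq:BR}
\min\{B(\tau),R(\tau)\}\leq E<c .
\end{equation}
There are three cases.

If $0<\sigma<1$, Lemma~\ref{lem:open} gives $P$ with $J(P)<\sigma$ and $K(P\|Q_{ij})<c$ for a dependent pair. By (a), dependent pairs attain $P$. Choose $\tau\in(J(P),\sigma)$. By \eqref{eq:BR} and (a) or (b), independent pairs attain some $P'$ with $J(P')\geq\tau$. Neither $P$ nor $P'$ is a vertex, so $J$ is continuous at both. Hence $\Phi(s)\to0$.

If $\sigma=0$, dependent pairs attain some $P$ with $J(P)=0$. Apply (b) with a small $\tau>0$ and conclude in the same way.

If $\sigma=1$, any two dependent coordinates of $\xi$ determine each other. For $d<k$, all consecutive genes are dependent, so all coordinates would determine each other. This contradicts their asymptotic independence. Thus $d=k$, and the ideal model is exact. Lemma~\ref{lem:renyi} gives $B\geq2R$, so \eqref{eq:BR} and continuity give $R(1)<c$. The ideal computation for (b), with $\tau=1$, shows that with probability tending to one some independent pair has $J=1$ exactly. The decomposition is then not perfect.

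(3) If $E>0$, then $A(\tau),B(\tau)>0$ for some $\tau$. So $J(Q_{ij})>\tau$ for the finitely many classes of dependent pairs, and $J(Q_{ij})<\tau$ for independent pairs.

Conversely, take $\tau$ strictly between the two sides of the stated inequality. The dependent $Q_{ij}$ lie outside $F_-(\tau)$. The closure of the set of independent $Q_{ij}$ contains no vertex, so it is disjoint from $F_+(\tau)$. By Pinsker's inequality, $A(\tau),B(\tau)>0$. Also $R(\tau)>0$, since $\tau>0$. The asymptotics of $s^*$ follow from (1) and (2).

(4) Independent pairs have product distributions, so $B\geq2R$ by Lemma~\ref{lem:renyi}. Apply \eqref{eq:union} and (T3).
\end{proof}

\subsection{Examples of thresholds}

\emph{A non-symmetric problem.} Take disjoint traps of order $k\geq3$, with $g(k)=k$ and $g(u)=k-u-1$ otherwise. A block ends as all ones if it starts so, or if its only zero is examined first. This has probability $p=2^{1-k}$. Otherwise it ends as all zeros.

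For $\tau<1$, the only points of $F_-(\tau)$ supported on $\{00,11\}$ are vertices. So $A(\tau)=-\log(1-p)>R(1)$ and $E=R(1)$. Therefore
\[
s^*\sim\frac{2\log r}{-\log\big(p^2+(1-p)^2\big)}.
\]

\emph{An overlapping problem.} Take the Ising ring: $k=2$, $d=1$, and $\varphi(x,y)=1$ if $x=y$ and $0$ otherwise. Call two unequal neighbours a wall. A gene flips exactly when it has walls on both sides, and walls are never created. This is the constrained chain of \cite{dgl}; we recall how its wall density is found.

Suppose a gene has a wall on its right, and its right neighbour is held fixed. The probability $y(t)$ that the gene has not flipped by time $t\leq1$ satisfies $1-y(t)=\frac12\int_0^ty$. So $y(t)=e^{-t/2}$, and
\[
\prob(\xi_0\neq\xi_1)=\tfrac12y(1)^2=\frac1{2e}.
\]
Adjacent walls cannot both survive, so $\prob(\xi_0\neq\xi_2)=1/e$.

For $j\geq3$, complement all initial bits at positions $2,3,\dots$. This preserves the distribution of the labels. It can affect whether gene $0$ flips only if that gene starts between two walls and $U_1<U_0$, which has probability $\frac18$. The same holds for gene $j$. Outside these two events, the operation reverses the relation between $\xi_0$ and $\xi_j$. Hence $\prob(\xi_0\neq\xi_j)\in[\frac38,\frac58]$.

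Thus dependent pairs have distribution $Q_\varepsilon$ with $\varepsilon=1/(2e)$. Up to relabelling, independent pairs have distributions $Q_{\varepsilon'}$ with $1/e\leq\varepsilon'\leq\frac12$. Let $z\approx0.2693$ solve $H_\varepsilon(z)=H_{1/e}(z)$. We compute the three rates at $\tau_z$.

On $F_-(\tau_z)$, combine \eqref{eq:chain}, convexity of $a$, Lemma~\ref{lem:geom}(1) and $\Delta_0\geq m^2/2$. Since $za'(z)<0.14$, they give
\[
K(P\|Q_\varepsilon)\geq a(z)+\big(\tfrac12-za'(z)\big)m^2\geq a(z).
\]
On $F_+(\tau_z)$ we have $K(P\|Q_{\varepsilon'})\geq H_{\varepsilon'}(z)\geq H_{1/e}(z)$. For $w\leq z$ this is clear from \eqref{eq:chain}. For $w>z$ it follows from $\Delta_0+\Delta_1\geq b(z)-b(w)$, because $H_{\varepsilon'}-b$ is nondecreasing.

Both bounds are attained at $Q_z$. So $A(\tau_z)=B(\tau_z)\approx0.0219$, while $R(\tau_z)=b(z)/2\approx0.055$. As $A$ is nonincreasing and $B$ is nondecreasing,
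\[
s^*\sim\frac{\log r}{H_{1/e}(z)}\approx45.6\log r .
\]
Here the population size is set by the indirect dependence between genes at distance two, an effect absent from disjoint concatenations.

\section{Comparison with experiments}\label{sec:exp}

We ran no new simulations. Table~\ref{tab} compares \eqref{eq:new} with values from \cite[Tables~1 and~2]{pfp}. Each new bound can be checked by substituting the listed $z$; in every row $\tilde a(z)=a(z)$. The experimental column is the reported 90th percentile of the first size at which a growing population gave a perfect DSM. Such a percentile may lie below $s^*$, since a perfect DSM can be lost when individuals are added.

\begin{table}[ht]
\centering\small
\caption{Population sizes for $\alpha=0.9$.}\label{tab}
\begin{tabular}{l|rrrrr}
function & $r$ & $s_{min}$ & $\hat s$ at most & $z$ & experiment\\ \hline
bimodal-6 & 10 & 18\,046 & 5\,400 & 0.466 & 2\,244\\
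bimodal-6 & 100 & 25\,229 & 7\,150 & 0.465 & 3\,390\\
rev.\ bimodal-6 & 10 & 4\,496 & 1\,350 & 0.432 & 548\\
bimodal-50 & 10 & 917\,096 & 290\,000 & 0.4946 & 279\,276\\
bimodal-100 & 2 & 3\,200\,016 & 1\,070\,000 & 0.4974 & 2\,201\,928
\end{tabular}
\end{table}

The guaranteed size drops by a factor of about $3$ to $3.5$. The last experimental value is not consistent with the exact model: already at $s=2\cdot10^6$, inequality \eqref{eq:new} bounds the failure probability by $10^{-6}$. The DSM entries in this case are typically within $10^{-4}$ of one, so rounding is a possible cause. We have not verified this explanation.

\section{Conclusions}\label{sec:conc}

For symmetric concatenations we have halved the sufficient population size for all parameters, and located the true size up to an additive constant as the number of blocks grows. For non-symmetric and cyclically overlapping problems we have identified the sharp threshold $E^{-1}\log r$. Since this size is also necessary, $1/E$ can be used to rank problems by their difficulty for SLL.

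Two limitations remain. For overlapping blocks the result is asymptotic, and evaluating $E$ requires the limit distributions, which we computed only in one example. Moreover, the stopping argument in Lemma~\ref{lem:limit} uses the one-dimensional arrangement of blocks, so other overlap structures need a further idea.

\end{document}
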